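# The Cost of Exact Bayesian Structure Discovery in Partially Directed Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Koivisto and Sood (2004) compute the posterior probability of any subnetwork of an $n$-node Bayesian network with $2^n n^{O(1)}$ operations, under an order-modular prior. They ask whether their technique extends to the partially directed graph that represents an equivalence class. We determine how far it does, for the feature that this graph contains $t$ given edges.

With unbounded in-degree, $2^{(t+O(\log(t+1)))n}$ operations suffice. Conversely, a sum–product circuit whose inputs are the local scores and the factors of the order prior needs $2^{(1-o(1))tn}$ gates for $t=o(\log n)$ disjoint undirected edges, and $n^{\Omega(n)}$ gates for some $t=O(\log n)$. With a constant in-degree bound $k\ge2$, all queries of at most $t$ edges have such circuits of size $2^{O(n)}$ exactly when $t=O(n/\log n)$. For arbitrary exact algorithms and uniform order factors, we prove related lower bounds under the exponential time hypothesis and its strong form. In contrast, under a graph-modular prior, $9^n n^{O(1)}$ operations suffice for every $t$.

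**Keywords:** compelled edges, dynamic programming, equivalence classes, lower bounds, structure learning

## 1. Introduction

Observational data generally identify a Bayesian network structure only up to Markov equivalence. An equivalence class is represented by a completed partially directed acyclic graph (CPDAG). Its directed edges are the *compelled* ones, on whose direction all members of the class agree. Under standard assumptions these edges can be read causally (Chickering, 1995). It is therefore natural to ask for the posterior probability that the CPDAG contains a given subnetwork.

The corresponding question for directed graphs is well understood. Building on Friedman and Koller (2003), Koivisto and Sood (2004) answer it with $2^n n^{O(1)}$ operations under an order-modular prior, whatever the size of the subnetwork. In their concluding section they leave open whether feature probabilities on partially directed graphs can be computed in a similar way.

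Later exact algorithms have treated other priors and features. For graph-modular priors, Tian and He (2009) obtain the base 3, and Koivisto and Röyskö (2020) the base 2.985. Ancestor relations have been computed with base 3 under order-modular priors (Parviainen and Koivisto, 2011) and base 5 under graph-modular priors (Chen et al., 2015). In both cases the order-modular prior is the cheaper one. General features can be estimated by sampling (He et al., 2016).

Less is known about lower bounds. Summation over directed acyclic graphs is #P-hard (Harviainen and Koivisto, 2023), and summation over directed spanning trees takes $2^{\Omega(n)}$ additions and multiplications (Jerrum and Snir, 1982). Neither result excludes a $2^n n^{O(1)}$ algorithm for CPDAG subnetworks. We are not aware of earlier single-exponential algorithms or super-exponential lower bounds for these features.

In this paper we give both. The results amount to three findings.

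First, under an order-modular prior and with unbounded in-degree, each queried edge costs a factor of about $2^n$, until the total reaches $n^{\Theta(n)}$ at logarithmically many edges (Theorems 4 and 11). The lower bound is unconditional for sum–product circuits that, like the algorithm of Koivisto and Sood, accept the order prior as input. For arbitrary algorithms, the bound for each fixed $t\geq2$ and the bound $n^{\Omega(n)}$ follow from the usual hypotheses on satisfiability (Theorem 13).

Second, bounding the in-degree only postpones the growth. A fixed number of edges can then be handled with $2^n n^{O(1)}$ operations. However, already with two parents per node, sum–product circuits need super-exponential size beyond $O(n/\log n)$ edges (Theorem 12).

Third, the difficulty comes from the prior. Under a graph-modular prior, every query has a sum–product circuit of single-exponential size (Theorem 5). For these features, the prior that was adopted for computational convenience is super-exponentially more expensive.

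Section 2 fixes the setting and Section 3 gives the algorithms. Section 4 presents the construction behind all our lower bounds. We apply it to sum–product circuits in Section 5 and to arbitrary algorithms in Section 6. Section 7 discusses what remains open.

## 2. Preliminaries

A structure on $V=\{1,\dots,n\}$ is an acyclic graph $G=(G_1,\dots,G_n)$, where $G_i$ is the parent set of $i$ and $|G_i|\le k$. The in-degree is *unbounded* if $k=n-1$. For a total order $\prec$ on $V$, let $U_i$ be the set of predecessors of $i$. We call $G$ *consistent* with $\prec$, written $G\subseteq{\prec}$, if $G_i\subseteq U_i$ for all $i$. Logarithms are to base 2.

Two structures are equivalent if they have the same skeleton and the same v-structures. An edge of $G$ is *compelled* if it has the same direction in all equivalent structures, and *reversible* otherwise. Let $D_i\subseteq G_i$ consist of the parents whose edge to $i$ is compelled.

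**Definition 1** *A* query *$H$ is a set of* arrows *$u\to v$ and* lines *$u-v$ on distinct pairs of nodes; both are called edges. We write $G\models H$ if the CPDAG of $G$ contains $H$. That is, $u\in D_v$ for each arrow, and $u\in G_v\setminus D_v$ or $v\in G_u\setminus D_u$ for each line.*

The model and the data enter through nonnegative *local scores* $\beta_i(G_i)$, each a prior factor times a local marginal likelihood. We regard these as given, and set $\beta_i(P)=0$ for $|P|>k$. An order-modular prior also has nonnegative *order factors* $q_i(U_i)$. Put

$$
Z_{\rm ord}(H)=\sum_{\prec}\ \sum_{G\subseteq\prec,\ G\models H}\ \prod_{i}q_i(U_i)\,\beta_i(G_i),
\qquad
Z_{\rm gr}(H)=\sum_{G\models H}\ \prod_i\beta_i(G_i).
$$

The posterior probability of $H$ is $Z_{\rm ord}(H)/Z_{\rm ord}(\emptyset)$ under an order-modular prior, and $Z_{\rm gr}(H)/Z_{\rm gr}(\emptyset)$ under a graph-modular prior. Up to normalization, any scores with a nonzero denominator can occur, since they may be placed in the prior.

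A *sum–product circuit* has variables and nonnegative constants as inputs, and binary additions and multiplications as gates. Its size is the number of gates. A circuit for $Z_{\rm ord}(H)$ may depend arbitrarily on $n$, $k$ and $H$, and must compute this polynomial in the variables $q_i(U)$ and $\beta_i(P)$. The algorithm of Koivisto and Sood is such a circuit for $Z_{\rm ord}(\emptyset)$, of size $2^n n^{O(1)}$.

We need one fact about equivalence. It restates the correctness of the algorithm Find-Compelled (Chickering, 1995, Theorem 10).

**Proposition 2 (Chickering)** *Let $G\subseteq{\prec}$, and let $x$ be the last parent of $y$ in $\prec$. Then $D_y=\varphi(x,G_x,D_x;G_y)$, where*

$$
\varphi(x,P,E;A)=\begin{cases}E&\text{if }E\subseteq A\subseteq P\cup\{x\},\\ A&\text{otherwise.}\end{cases}
$$

Call a parent $x$ of $y$ an *anchor* of $y$ if $D_x\subseteq G_y\subseteq G_x\cup\{x\}$. An anchor is a child of all other parents of $y$, so it is the last parent in every consistent order. Hence $D_y=D_x$ if $y$ has an anchor $x$, and $D_y=G_y$ if it has none. In particular, $D_y$ depends only on the parent sets of $y$ and its ancestors.

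**Proposition 3** *If $z\in G_y\setminus D_y$, then $D_z=D_y$.*

**Proof** Use induction along a consistent order. Since $D_y\ne G_y$, the node $y$ has an anchor $x$, and $D_y=D_x$. Either $z=x$, or $z\in G_x\setminus D_x$ and the induction hypothesis gives $D_z=D_x$. ■

## 3. Summation by Dynamic Programming

A *label* is a pair $(A,D)$ with $D\subseteq A\subseteq V$ and $|A|\le k$. There are at most $\min\{3^n,(2n+1)^k\}$ labels. By Proposition 2, the label $(G_y,D_y)$ can be verified from the label of a single earlier node. Both algorithms use this fact.

### 3.1 Order-Modular Priors

We remove nodes from the end of the order and remember the labels that remain to be verified. Verifying one label creates at most one new label to verify, so there is never more than one for each queried edge.

**Theorem 4** *Let $k,t\ge1$ and let $H$ have $t$ edges. Then $Z_{\rm ord}(H)$ has sum–product circuits of each of the following sizes:*

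*(a) $2^n n^{O(kt)}$;*

*(b) $\big(12\,t(t+1)2^t\big)^n n^{O(1)}$, if $t\le n$;*

*(c) $n^{O(n)}$.*

**Proof** Choose the direction that each line has in $G$. This splits the event $G\models H$ into at most $2^t$ disjoint events. Each has an indicator $\prod_i f_i(G_i,D_i)$, where $f_i\equiv1$ outside a set $T$ of at most $t$ nodes. Fix one such event.

Let $S\subseteq V$, and let $\mathcal L$ be a set of labels $(A,D)$ with $A\subseteq S$. A structure on $S$ *meets* $(A,D)$ if a new node with parent set $A$ would have the compelled parents $D$. Let $g(S,\mathcal L)$ be the sum of $\prod_{i\in S}q_i(U_i)\beta_i(G_i)f_i(G_i,D_i)$ over all orders on $S$ and all consistent structures on $S$ that meet every label in $\mathcal L$. We want $g(V,\emptyset)$, and $g(\emptyset,\mathcal L)=1$.

For $S\neq\emptyset$, split the sum by the last node $x$. Put $S'=S\setminus\{x\}$ and $\mathcal L_x=\{(A,D)\in\mathcal L:x\in A\}$. If $x\notin T$ and $\mathcal L_x=\emptyset$, the contribution of $x$ is

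$$
q_x(S')\,g(S',\mathcal L)\sum_{P\subseteq S'}\beta_x(P).
$$

Otherwise, by Proposition 2, it is

$$
q_x(S')\sum_{(P,E)}\beta_x(P)\,f_x(P,E)\ g\big(S',(\mathcal L\setminus\mathcal L_x)\cup\{(P,E)\}\big).
$$

Here $(P,E)$ runs through the labels with $P\subseteq S'$ such that $\varphi(x,P,E;A)=D$ for all $(A,D)\in\mathcal L_x$. Every argument reached from $(V,\emptyset)$ satisfies $|\mathcal L|\le|T\setminus S|\le t$. Counting these arguments gives (a).

For (b), list the labels as $(A^1,D^1),\dots,(A^s,D^s)$, and put two indices in the same class if their sets $D^j$ agree. There are at most $s^s\le t^n$ such partitions. By Proposition 3, $g(S,\mathcal L)=0$ unless, for each node $z$, all indices $j$ with $z\in A^j\setminus D^j$ lie in one class. Discard the other arguments.

Given the partition, a remaining argument is determined by recording three things for each $z$: whether $z\in S$, which sets $A^j$ contain $z$, and the class just described, if any. So at most $(t+1)\,t^n\big(2(t+1)2^t\big)^n$ arguments remain. Each has at most $n3^n$ terms, and there are at most $2^n$ events. This gives (b).

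For (c), fix the order and the last parent, if any, of each node. There are at most $(n!)^2$ choices. The order fixes the direction of every line, so the query becomes a condition on individual labels. Proposition 2 couples each label only to the label of the last parent. These couplings form a forest, and eliminating its leaves one at a time takes $O(n9^n)$ operations. ■

### 3.2 Graph-Modular Priors

Under a graph-modular prior we are free to choose the order in which a structure is built. We can finish the descendants of a node before turning to anything else, and then one label at a time suffices. For the sum without a query, a subtraction-free algorithm with base 4 was given by Talvitie et al. (2019).

**Theorem 5** *For every query $H$, the polynomial $Z_{\rm gr}(H)$ has a sum–product circuit of size $9^n n^{O(1)}$. For constant $k$ it has one of size $4^n n^{O(1)}$.*

**Proof** Let $\xi$ be an indeterminate. Put $f_i(P,E)=0$ if some arrow $u\to i$ of $H$ has $u\notin E$. Otherwise put $f_i(P,E)=\xi^r$, where $r$ counts the lines $u-i$ of $H$ with $u\in P\setminus E$. An acyclic graph counts each line at most once. So if $H$ has $t'$ lines, $Z_{\rm gr}(H)$ is the coefficient of $\xi^{t'}$ in $\sum_G\prod_i\beta_i(G_i)f_i(G_i,D_i)$. Computing with coefficients costs a polynomial factor.

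A *source* of a set $T$ is a node of $T$ with no parent in $T$. Take disjoint sets $S,\{y\},T$, a label $(A,D)$ with $A\subseteq S$, and an integer $0\le m\le n$. Consider the acyclic choices of parent sets $G_i\subseteq S\cup\{y\}\cup T$, for $i\in T$, in which every source of $T$ exceeds $m$ and has $y$ as a parent. In an order that lists $S$, then $y$, then $T$, the last parent of each $i\in T$ lies in $T\cup\{y\}$. Thus giving $y$ the label $(A,D)$ determines all $D_i$, $i\in T$, by the anchor rule. Let $F(S,y,A,D,T,m)$ be the sum of $\prod_{i\in T}\beta_i(G_i)f_i(G_i,D_i)$ over these choices. It equals 1 for $T=\emptyset$.

For $T\ne\emptyset$, let $z$ be the smallest source, $T_1$ the set of its proper descendants, and $T_0=T\setminus(T_1\cup\{z\})$. No node of $T_0$ has a parent in $T_1\cup\{z\}$. The sources of $T_0$ are the other sources of $T$, and every source of $T_1$ has the parent $z$. Conversely, any parts with these properties combine into a valid choice with the same $z,T_0,T_1$. Therefore

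$$
\begin{aligned}
F(S,y,A,D,T,m)=\sum_{z,T_0,T_1,P}&\beta_z(P)f_z(P,E)\;F(S,y,A,D,T_0,z)\\
&\times F(S\cup\{y\}\cup T_0,z,P,E,T_1,0),
\end{aligned}
$$

where $z>m$, the sets $T_0,\{z\},T_1$ partition $T$, $y\in P\subseteq S\cup\{y\}$, and $E=\varphi(y,A,D;P)$.

Likewise, let $F_0(T,m)$ be the sum over structures on $T$ whose sources all exceed $m$. Then $F_0(\emptyset,m)=1$, and for $T\ne\emptyset$,

$$
F_0(T,m)=\sum_{z,T_0,T_1}\beta_z(\emptyset)f_z(\emptyset,\emptyset)\,F_0(T_0,z)\,F(T_0,z,\emptyset,\emptyset,T_1,0).
$$

The required sum is $F_0(V,0)$.

In a term of the first recurrence, a node other than $y,z$ lies in $T_0$, in $T_1$, in $S$, or in none of them. A node of $S$ has six possible positions relative to $D\subseteq A$ and $P$. This gives $9^n n^{O(1)}$ terms. For constant $k$ there are only polynomially many choices of $A,D,P$, which gives $4^n n^{O(1)}$. ■

## 4. Encoding Constraints in Reversible Edges

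We next show that the labels stored in Theorem 4 cannot be avoided. By Proposition 3, one reversible edge can force a long path of nodes to share their compelled parents. This shared set acts as a memory of up to $n$ bits. Different paths can then compare their memories through the order in which they visit their nodes.

**Definition 6** *A* constraint system *consists of the following.*

- *There are $t$* parties. *Party $j$ has a family $\Omega_j$ of* states, *each a subset of a common set $K$ with at most $\kappa$ elements, where $\kappa\ge1$.*
- *There are $M$* tests, *numbered $1,\dots,M$ and partitioned into* batches. *Test $c$ has the* ports *$(c,1),\dots,(c,w)$.*
- *Each port $p$ has an owner $o(p)$ among the parties, and a relation $R_p\subseteq\Omega_{o(p)}\times[d]$, where $[d]=\{1,\dots,d\}$.*

*A* solution *is a pair $\omega\in\prod_j\Omega_j$, $\nu\in[d]^M$ such that $(\omega_{o(p)},\nu_c)\in R_p$ for every port $p=(c,r)$. The system is* separated *if $\Omega_{o(p)}\cap\Omega_{o(p')}=\emptyset$ for any two distinct ports $p,p'$ in one batch.*

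Two vectors in $[d]^M$ have the same *profile* if they differ by a permutation of the tests within batches. For $\tau\in[d]^M$, let $W_\tau$ be the set of those $\omega$ that occur in a solution $(\omega,\nu)$ where $\nu$ has the profile of $\tau$. With $b$ batches of at most $g$ tests each, there are at most $(g+1)^{db}$ profiles. Guessing multiplicities in order to replace a function by a permutation is an idea of Cygan et al. (2017).

Fix $\tau$, and order the ports lexicographically. We build a network with the following nodes:

- two nodes $s_1,s_2$, and the elements of $K$;
- nodes $e_j,v_j$ for each party $j$;
- nodes $a_p,b_p$ for each port $p$;
- *tokens* $z_{h,r}$ for $h\in[M]$ and $r\in[w]$.

Let ${\rm prev}(p)=b_{p'}$, where $p'$ is the preceding port with the same owner, or ${\rm prev}(p)=e_{o(p)}$ if there is none. Let ${\rm last}(j)=b_p$ for the last port $p$ of party $j$, or ${\rm last}(j)=e_j$ if there is none. Table 1 lists the *allowed* parent sets.

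| Node | Allowed parent sets | Conditions |
|---|---|---|
| $s_1,s_2$ | $\emptyset$ | |
| node of $K$ | $\{s_1,s_2\}$ | |
| $e_j$ | $Q$ | $Q\in\Omega_j$ |
| $a_p$ | $Q\cup\{{\rm prev}(p)\}$ | $Q\in\Omega_{o(p)}$ |
| $z_{h,r}$ | $Q\cup\{a_{c,r}\}$ | $c$ in the batch of $h$, and $(Q,\tau_h)\in R_{c,r}$ |
| $b_{c,r}$ | $Q\cup\{a_{c,r},z_{h,r}\}$ | $h$ in the batch of $c$, and $Q\in\Omega_{o(c,r)}$ |
| $v_j$ | $Q\cup\{{\rm last}(j)\}$ | $Q\in\Omega_j$ |

*Table 1: Allowed parent sets. For a separated system, $a_{c,r}$ is omitted from the parent sets of $b_{c,r}$.*

The in-degree is at most $\kappa+2$, and at most $\kappa+1$ for a separated system. There are $|K|+2t+3wM+2$ nodes. We also impose fewer than $2wM$ precedence constraints:

$$
b_p\prec a_{p'}\ \text{ if $p'$ is the port right after $p$},\qquad z_{h,r}\prec z_{h,r+1}\ \text{ for } r<w. \tag{1}
$$

A pair $(\prec,G)$ is *admissible* if $G\subseteq{\prec}$, all parent sets are allowed, and (1) holds. The query $H_t$ consists of the $t$ disjoint lines ${\rm last}(j)-v_j$.

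**Proposition 7** *A vector $\omega$ lies in $W_\tau$ if and only if some admissible pair has $G\models H_t$ and $G_{v_j}\cap K=\omega_j$ for all $j$.*

**Proof** Let $G$ be a structure with allowed parent sets. Each $x\in K$ is the center of a v-structure, so $D_x=\{s_1,s_2\}$. No node outside $K$ has the parent $s_1$. Hence Proposition 3 gives

$$
G_y\cap K\subseteq D_y\quad\text{for every node }y. \tag{2}
$$

Say that $y$ *carries* $Q$ if $D_y=G_y\cap K=Q$. If $y$ carries $Q$, then so does each parent $x\notin K$. Indeed, $x\in G_y\setminus D_y$, so $D_x=Q$ by Proposition 3. Then $Q\subseteq G_x\cap K\subseteq D_x=Q$ by (2).

Suppose first that $(\prec,G)$ is admissible and $G\models H_t$. Put $\omega_j=G_{v_j}\cap K$. The edge from ${\rm last}(j)$ to $v_j$ is reversible, so by (2) the node $v_j$ carries $\omega_j$. Hence so does ${\rm last}(j)$.

Now let $p=(c,r)$ be a port of party $j$ such that $b_p$ carries $\omega_j$. The token parent $z_{h,r}$ of $b_p$ also carries $\omega_j$. Its parent set is therefore $\omega_j\cup\{a_{c',r}\}$ for some $c'$ in the batch of $c$. We claim that $c'=c$.

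- In the separated construction, $\omega_j$ belongs to both $\Omega_{o(c,r)}$ and $\Omega_{o(c',r)}$, so $c'=c$.
- In the general construction, $b_p$ has an anchor, because $D_{b_p}\ne G_{b_p}$. The anchor lies outside $D_{b_p}$, so it is $a_p$ or $z_{h,r}$, and the other of these two is its parent. Since $a_p$ has no token parent, $a_p$ is a parent of $z_{h,r}$. So again $c'=c$.

It follows that $(\omega_j,\tau_h)\in R_p$, and that $a_p$ and ${\rm prev}(p)$ carry $\omega_j$. By backward induction, these conclusions hold at every port of every party.

Write $h_r(c)$ for the index of the token parent of $b_{c,r}$. A token has only one parent outside $K$, so $h_r$ is injective. It is thus a permutation of $[M]$ that preserves batches. Let $c_r$ be its inverse. The token $z_{h,r}$ lies between $a_p$ and $b_p$ for $p=(c_r(h),r)$. By (1), these intervals are disjoint and appear in lexicographic order. So $z_{h,r}\prec z_{h,r+1}$ implies

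$$
c_r(h)\le c_{r+1}(h)\quad\text{for all }h.
$$

The two sides have the same sum over $h$, so equality holds throughout. Therefore $h_1=\dots=h_w$. The vector $\nu_c=\tau_{h_1(c)}$ has the profile of $\tau$, and $(\omega,\nu)$ is a solution.

Conversely, let $(\omega,\nu)$ be a solution with $\nu_c=\tau_{h(c)}$, where $h$ is a permutation that preserves batches. Assign the token $z_{h(c),r}$ to the port $(c,r)$, and take $Q=\omega_j$ at all nodes of party $j$. This specifies allowed parent sets. List $s_1,s_2$, then $K$, then the nodes $e_j$. Continue with the triples $a_{c,r},z_{h(c),r},b_{c,r}$ in lexicographic order of $(c,r)$, and finish with the nodes $v_j$. The resulting pair is admissible.

By (2), $D_{e_j}=\omega_j$. Follow the path from $e_j$ through the triples of party $j$ to $v_j$. If a node $x$ on it has $D_x=\omega_j$, then the next node $y$ satisfies $D_x\subseteq G_y\subseteq G_x\cup\{x\}$, so $D_y=\omega_j$. Hence $D_{v_j}=\omega_j$ for all $j$, and $G\models H_t$. ■

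Our main application packs a sparse formula on $t\ell$ variables into little more than $\ell$ nodes. A $w$-CNF formula has $w$ literals in each clause, with repetitions permitted.

**Proposition 8** *Fix $w$ and $C$. Let $\ell$ be large and $1\le t\le\log\ell$. For every $w$-CNF formula with $t\ell$ variables and at most $Ct\ell$ clauses, there is a constraint system with $t$ parties, $|K|=\ell$, $M=O(t\ell/\log\ell)$, and $2^{o(\ell)}$ profiles, such that $\bigcup_\tau W_\tau$ is the set of satisfying assignments. Its relations can be listed in time $2^\ell\ell^{O(1)}$.*

**Proof** Give each party a block of $\ell$ variables, and identify the assignments to a block with the subsets of $K$. Classify each clause by the sequence of parties that own its $w$ literals. Cut each of the at most $t^w$ classes into bundles of $B=\lfloor(\log\ell)/(2w)\rfloor$ clauses, with at most one smaller bundle per class.

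Each bundle is a test, and all tests form one batch. A test value is a binary $w\times B$ matrix, so $d=2^{wB}\le\sqrt\ell$. Port $r$ belongs to the party that owns the $r$th literals of the bundle. Its relation requires that row $r$ list the truth values of these literals, padded with ones, and that no column be zero. Thus a test has a value accepted at all ports exactly when its clauses are satisfied.

Finally, $M\le Ct\ell/B+t^w$, and there are at most $(M+1)^d=2^{o(\ell)}$ profiles. ■

## 5. Lower Bounds for Sum–Product Circuits

A *rectangle* in $W\subseteq\prod_j\Omega_j$ is a subset $A\times B$ of $W$, where $A\subseteq\prod_{j\in J}\Omega_j$ and $B\subseteq\prod_{j\notin J}\Omega_j$ for some $J\subseteq[t]$. It is *balanced* if $t/3\le|J|\le2t/3$.

The next proposition combines our construction with two known arguments. Part (a) uses the standard decomposition of monotone circuits (Valiant, 1980; Jerrum and Snir, 1982). Part (b) uses the method of thin sets (Gashkov and Sergeev, 2012). We include both short proofs.

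**Proposition 9** *Suppose that the network of Section 4 has at most $n$ nodes and in-degree at most $k$. Suppose also that $Z_{\rm ord}(H_t)$, with these $n$ and $k$, has a sum–product circuit of size $s$.*

*(a) If $t\ge3$, then $W_\tau$ is a union of at most $s$ balanced rectangles.*

*(b) If $|W_\tau|>\theta\ge1$ and every rectangle in $W_\tau$ has a side of size at most $\theta$, then $|W_\tau|\le2s\theta^3$.*

**Proof** Pad the network to $n$ nodes, allowing only the empty parent set at the new ones. Set $q_y(U)=1$ if $U$ contains all nodes that (1) requires to precede $y$, and $q_y(U)=0$ otherwise. Set the scores of allowed parent sets to 1 and all others to 0, except that $\beta_{v_j}(Q\cup\{{\rm last}(j)\})$ becomes a variable $X_{j,Q}$ for $Q\in\Omega_j$. By Proposition 7, the monomials of the output are now exactly $\prod_jX_{j,\omega_j}$ for $\omega\in W_\tau$. We identify them with the elements of $W_\tau$.

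For a gate or input $g$, let $A_g$ be its set of monomials. Let $B_g$ be the set of monomials $b$ such that $ab\in W_\tau$ for every $a\in A_g$. If both sets are nonempty, all members of $A_g$ involve the same parties, and $A_g\times B_g$ is a rectangle.

Given $\omega\in W_\tau$, we walk from the output toward the inputs while maintaining a factorization $\omega=ab$ with $a\in A_g$ and $b\in B_g$. At a sum gate we may move to an operand that contains $a$. At a product gate we factor $a$ into monomials of the two operands. We may then move to either operand, absorbing the other factor into $b$. The invariant is preserved because nothing cancels.

For (a), always choose the factor of larger degree. The degree falls from $t$ to at most 1, and each step retains at least half of it. At the first moment that it is at most $2t/3$, it exceeds $t/3\ge1$. We are then at a gate whose rectangle is balanced and contains $\omega$.

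For (b), continue as long as a move to an operand $g'$ with $|A_{g'}|>\theta$ is available. The walk stops at a gate $g$ with $|A_g|>\theta$, and hence $|B_g|\le\theta$. If $g$ is a product gate, then $|A_g|\le\theta^2$, so at most $\theta^3$ vectors stop there. If $g$ is a sum gate, then $\omega\in A_{g'}\times B_g$ for an operand with $|A_{g'}|\le\theta$, so at most $2\theta^2$ vectors stop there. ■

### 5.1 Unbounded In-Degree

To apply part (b), we need a sparse formula with many solutions but no rectangle with two large sides. A random formula serves; for a related probabilistic construction, see Katz (2012).

**Proposition 10** *For each $0<\varepsilon<1$ there are $w$ and $C$ with the following property. For all large $N$, some $w$-CNF formula with $N$ variables and at most $CN$ clauses has a solution set $W$ with $|W|\ge2^{(1-\varepsilon)N}$, in which every rectangle, for every bipartition of the variables, has a side of size at most $2^{\varepsilon N}$.*

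**Proof** Choose $\delta>0$ so that a Hamming ball of radius $\delta N$ has at most $2^{\varepsilon N/2}$ points. Put $a=\lceil16/\varepsilon\rceil$, and choose $w\ge2$ with $a^4(1-\delta)^w\le1$. Draw $m=\lceil\varepsilon2^wN/4\rceil$ clauses, with all literals independent and uniform.

A fixed assignment satisfies the formula with probability $(1-2^{-w})^m\ge2^{-\varepsilon N/2-1}$. Since $|W|\le2^N$, it follows for large $N$ that

$$
\Pr\big[\,|W|\ge2^{(1-\varepsilon)N}\big]\ge2^{-\varepsilon N/2-1}-2^{-\varepsilon N}>2^{-N}.
$$

Suppose that a rectangle has two sides larger than $2^{\varepsilon N}$. In each side we can greedily pick $a$ points at pairwise distances above $\delta N$. Their product is a *grid* of $a^2$ assignments, again at pairwise distances above $\delta N$. Counting the bipartition, there are at most $2^{(a+1)N}$ possible grids.

Fix a grid and draw one clause. With probability at least $1-\binom{a^2}{2}(1-\delta)^w\ge1/2$, the assignments of the grid have distinct patterns on the variables of the clause. In that case the random signs falsify one of them with probability $a^22^{-w}$. So the grid lies in $W$ with probability at most

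$$
(1-a^22^{-w-1})^m\le e^{-\varepsilon a^2N/8}\le e^{-2aN}.
$$

Hence $W$ contains a grid with probability less than $2^{-N}$, and some formula has both properties. ■

**Theorem 11** *For each $\varepsilon>0$ there is $\gamma>0$ such that the following holds for all large $n$ and all $1\le t\le\gamma\log n$. With unbounded in-degree, every sum–product circuit for $Z_{\rm ord}(H_t)$, where $H_t$ consists of $t$ disjoint lines, has size at least $2^{(1-\varepsilon)tn}$.*

**Proof** Assume $\varepsilon<1$. Put $\eta=\varepsilon/6$, $\ell=\lfloor(1-\eta)n\rfloor$ and $N=t\ell$. Take the formula of Proposition 10 with parameter $\eta$, and apply Proposition 8. The resulting network has $\ell+O(t\ell/\log\ell)$ nodes, where the constant depends only on $\eta$. This is at most $n$ if $\gamma$ is small enough.

Some profile has $|W_\tau|\ge2^{(1-\eta)N-o(\ell)}$. Every rectangle in $W_\tau$ is also a rectangle in the solution set of the formula. Proposition 9(b), with $\theta=2^{\eta N}$, now gives

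$$
s\ge2^{(1-4\eta)N-o(\ell)}\ge2^{(1-\varepsilon)tn}.\qquad■
$$

Together with Theorem 4, this determines the worst-case size for queries of at most $t$ edges. It is $2^{\Theta(n\min\{t,\log n\})}$ in general. It is $2^{(1+o(1))tn}$ when $t\to\infty$ and $t=o(\log n)$.

### 5.2 Two Parents per Node

With bounded in-degree a path remembers only $O(\log n)$ bits. We therefore use many short paths and connect them as an expander.

**Theorem 12** *There are constants $c_0,c_1>0$ such that, for all large even $t$, all $n\ge c_0t$ and all $k\ge2$, every sum–product circuit for $Z_{\rm ord}(H_t)$ has size at least $t^{c_1t}$.*

**Proof** For some $\eta>0$ and every large even $t$, there is a 3-regular graph on $t$ vertices in which at least $\eta t$ edges leave each set of between $t/3$ and $2t/3$ vertices (Bollobás, 1988). Its vertices are the parties and its $M=3t/2$ edges are the tests. The two ports of an edge belong to its ends.

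Split the edges greedily into five matchings. Cut these into $O(\sqrt t)$ batches of at most $g=\lceil\sqrt t\,\rceil$ edges. Each party shares a batch with fewer than $6g$ other parties. So $6g$ colors suffice to give distinct colors to any two parties that share a batch.

Put $d=\lfloor t^{1/6}\rfloor$ and $K=[6g]\times[d]^3$. A state of party $j$ is a singleton subset of $K$, consisting of the color of $j$ and a value for each of its three edges. A port requires that the state and the test give the edge the same value. The system is separated and has $\kappa=1$. Its network therefore has in-degree 2 and $O(t)$ nodes.

Each $\nu\in[d]^M$ occurs in exactly one solution, and distinct $\nu$ give distinct $\omega$. There are $(g+1)^{O(d\sqrt t)}=2^{o(t)}$ profiles, so some profile has $|W_\tau|\ge d^M2^{-o(t)}$.

In a rectangle, the value of an edge between $J$ and its complement is determined by either side alone, so it is constant. A balanced rectangle thus has at most $d^{M-\eta t}$ elements. Proposition 9(a) gives $s\ge d^{\eta t}2^{-o(t)}$. ■

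For constant $k\ge2$, Theorems 4(a) and 12 show that all queries of at most $t$ edges have circuits of size $2^{O(n)}$ exactly when $t=O(n/\log n)$. For $t=\Theta(n)$ the worst-case size is $n^{\Theta(n)}$.

The requirement $k\ge2$ is necessary. For $k=1$ no edge is compelled, so a satisfiable query is a disjoint union of at most $2^n$ ordinary subnetwork features.

## 6. Lower Bounds for Arbitrary Algorithms

We now drop the restriction on the operations and also fix $q_i\equiv1$. The *posterior problem* is to compute the rational number $Z_{\rm ord}(H)/Z_{\rm ord}(\emptyset)$, given $H$ and the tables of local scores. It suffices to consider scores in $\{0,1,\dots,n\}$.

The exponential time hypothesis (ETH) asserts that, for some $\delta>0$, satisfiability of 3-CNF formulas on $N$ variables cannot be decided in time $O(2^{\delta N})$. The strong form (SETH) asserts that for each $\delta>0$ there is a $w$ for which $w$-CNF satisfiability cannot be decided in time $O(2^{(1-\delta)N})$ (Impagliazzo and Paturi, 2001). The implications below hold whether or not these hypotheses are true.

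We use the sparsification lemma (Impagliazzo et al., 2001). For each $w$ and $\eta>0$, it rewrites a $w$-CNF formula, in time $2^{\eta N}N^{O(1)}$, as a disjunction of at most $2^{\eta N}$ such formulas with $O(N)$ clauses each.

**Theorem 13** *The following hold for the posterior problem, both when queries contain only lines and when they contain only arrows.*

*(a) Let $t\ge2$ and $\varepsilon>0$ be fixed. If queries of at most $t$ edges, with unbounded in-degree, can be answered in time $O(2^{(t-\varepsilon)n})$, then SETH fails.*

*(b) If queries of at most $\log n$ edges, with unbounded in-degree, can be answered in time $n^{o(n)}$, then ETH fails.*

*(c) If there is a constant $c$ such that, for every fixed $k$, all queries can be answered in time $O(c^n)$, then ETH fails.*

**Proof** We first show how to decide whether $W_\tau\ne\emptyset$. For each constraint $x\prec y$ in (1), add a childless node $u$ with $\beta_u(\{x\})=1$, $\beta_u(\{x,y\})=\lambda$, and all other scores zero. At the original nodes, give the allowed parent sets the score 1 and all others the score 0. Now

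$$
n\le|K|+2t+5wM+2.
$$

The new nodes do not affect the query. For $\lambda=-1$ and a fixed order, the sum over the parent sets of $u$ is 1 if $x\prec u\prec y$, and 0 otherwise. By Proposition 7, $Z_{\rm ord}(H_t)$ is therefore positive at $\lambda=-1$ exactly when $W_\tau\ne\emptyset$.

This quantity is a polynomial in $\lambda$ of degree at most $n$, so we interpolate it from $\lambda=0,\dots,n$. For each of these values we compute $Z_{\rm ord}(\emptyset)$ in time $2^n n^{O(1)}$. If it vanishes, so does $Z_{\rm ord}(H_t)$. Otherwise we multiply it by the posterior probability.

Every structure of nonzero weight contains all the edges ${\rm last}(j)\to v_j$. So each queried line is the complement of the corresponding arrow. By inclusion–exclusion, $2^t$ queries of at most $t$ arrows can replace $H_t$.

For each part we sparsify the given formula with a parameter $\eta$, convert each sparse formula to a constraint system, and try all profiles.

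(a) Assume $\varepsilon\le1$. Apply Proposition 8 with $\ell=\lceil N/t\rceil$, adding unused variables if needed. Then $n=(1+o(1))N/t$. For $\eta=\varepsilon/(2t)$, the total time is

$$
2^{\eta N+o(N)}\big(2^{(t-\varepsilon)n}+2^n\big)=2^{(1-\varepsilon/(2t)+o(1))N}
$$

for every fixed clause width.

(b) Apply Proposition 8 with $w=3$, $t=\lfloor(\log N)/2\rfloor$ and $\ell=\lceil N/t\rceil$. Then $t\le\log\ell\le\log n$ and $n=O(N/\log N)$. The total time is $2^{\eta N+o(N)}$ for every $\eta>0$.

(c) We route variables to clauses through a Beneš network, as Curticapean et al. (2025) do in a different setting. Replace each variable of a sparse 3-CNF formula by copies joined in a cycle of implications, so that each variable occurs at most three times. Let $L=\Theta(N)$ bound the numbers of variables and clauses. Put $B=\lfloor(\log N)/6\rfloor$, and let $m$ be least with $2^m\ge L/B$.

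Divide the variables into $2^m$ groups of at most $B$, and do the same with the clauses. The occurrences form a bipartite multigraph on the groups, of degree at most $3B$. By König's theorem it splits into $3B$ matchings. Extend each matching to a permutation of $\{0,1\}^m$.

The Beneš network has rows indexed by $\{0,1\}^m$ and has $2m-1$ stages. Each stage has a fixed coordinate, and may exchange any pairs of rows that differ only in that coordinate. Every permutation can be realized, and the exchanges can be found in polynomial time (Beneš, 1965).

For a constant $\sigma$, cut the stages into $\lceil(2m-1)/\sigma\rceil$ layers of at most $\sigma$ consecutive stages. Within a layer, the rows that agree outside the coordinates of its stages form a *switch* of at most $2^\sigma$ rows. A *wire* is a row at a boundary before, between, or after the layers. It holds $3B$ bits, and its $i$th bit is routed according to the $i$th permutation.

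The wires are the tests. They form one batch, with $w=2$ and $d=2^{3B}\le\sqrt N$. The ports of a wire belong to the parties at its two ends, which are of three kinds.

- A variable group has as its states the values of its wire that agree with some assignment to its variables.
- A clause group has as its states the values of its wire that satisfy its clauses.
- A switch has as its states the lists of values on its incoming wires. These determine the values on its outgoing wires.

Each port requires the wire to have the value prescribed by the state. The system has a solution exactly when the formula is satisfiable.

A state can be written as a subset of $K=[2^\sigma]\times[d]$ with at most $2^\sigma$ elements, so $k=2^\sigma+2$ suffices. For large $N$ we have $M\le2^m(2m/\sigma+2)\le25L/\sigma$ and $t\le2M$. Thus $n=O(L/\sigma)$ with an absolute constant, and there are $2^{o(N)}$ profiles. The total time is at most $2^{\eta N+o(N)}(2\max\{c,2\})^n$. Given $\eta$, this is $O(2^{2\eta N})$ for a sufficiently large $\sigma$. ■

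## 7. Concluding Remarks

The dynamic programming method of Koivisto and Sood does extend to partially directed graphs, but its cost is no longer independent of the size of the subnetwork. For sum–product circuits with unbounded in-degree, we determined the exponent up to a constant factor for all $t$, and asymptotically when $t$ grows more slowly than $\log n$. For constant in-degree, we located the point at which single-exponential circuits cease to exist. Under ETH, Theorem 13(c) also rules out any algorithm whose base, like theirs, is independent of $k$.

The lower bounds have three limitations. They concern exact computation in the worst case, whereas a small additive error can be achieved by sampling (He et al., 2016). The hard scores are legitimate in the order-modular model, but they need not give equal weight to equivalent structures. Finally, the unconditional bounds use the freedom to choose the order factors $q_i$; for uniform factors we have only Theorem 13.

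Two quantitative questions remain open. For fixed $t$ and unbounded in-degree, the optimal base of a sum–product circuit lies between $2^t$ and $O(t^22^t)$, and we do not know its value. We also do not know whether arbitrary algorithms need time $n^{\Omega(n)}$ for some fixed $k$.

## References

V. E. Beneš. *Mathematical Theory of Connecting Networks and Telephone Traffic*. Academic Press, 1965.

B. Bollobás. The isoperimetric number of random regular graphs. *European Journal of Combinatorics*, 9:241–244, 1988.

Y. Chen, L. Meng, and J. Tian. Exact Bayesian learning of ancestor relations in Bayesian networks. In *Proceedings of AISTATS*, 2015.

D. M. Chickering. A transformational characterization of equivalent Bayesian network structures. In *Proceedings of UAI*, 1995. arXiv:1302.4938.

R. Curticapean, S. Döring, D. Neuen, and J. Wang. Can you link up with treewidth? In *Proceedings of STACS*, 2025.

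M. Cygan, F. V. Fomin, A. Golovnev, A. S. Kulikov, I. Mihajlin, J. Pachocki, and A. Socała. Tight lower bounds on graph embedding problems. *Journal of the ACM*, 64(3), 2017.

N. Friedman and D. Koller. Being Bayesian about network structure. *Machine Learning*, 50:95–125, 2003.

S. B. Gashkov and I. S. Sergeev. A method for deriving lower bounds for the complexity of monotone arithmetic circuits computing real polynomials. *Sbornik: Mathematics*, 203(10), 2012.

J. Harviainen and M. Koivisto. Revisiting Bayesian network learning with small vertex cover. In *Proceedings of UAI*, 2023.

R. He, J. Tian, and H. Wu. Structure learning in Bayesian networks of a moderate size by efficient sampling. *Journal of Machine Learning Research*, 17:1–54, 2016.

R. Impagliazzo and R. Paturi. On the complexity of k-SAT. *Journal of Computer and System Sciences*, 62:367–375, 2001.

R. Impagliazzo, R. Paturi, and F. Zane. Which problems have strongly exponential complexity? *Journal of Computer and System Sciences*, 63:512–530, 2001.

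M. Jerrum and M. Snir. Some exact complexity results for straight-line computations over semirings. *Journal of the ACM*, 29:874–897, 1982.

N. H. Katz. On the CNF-complexity of bipartite graphs containing no squares. *Lithuanian Mathematical Journal*, 52, 2012.

M. Koivisto and A. Röyskö. Fast multi-subset transform and weighted sums over acyclic digraphs. In *Proceedings of SWAT*, 2020.

M. Koivisto and K. Sood. Exact Bayesian structure discovery in Bayesian networks. *Journal of Machine Learning Research*, 5:549–573, 2004.

P. Parviainen and M. Koivisto. Ancestor relations in the presence of unobserved variables. In *Proceedings of ECML PKDD*, 2011.

T. Talvitie, A. Vuoksenmaa, and M. Koivisto. Exact sampling of directed acyclic graphs from modular distributions. In *Proceedings of UAI*, 2019.

J. Tian and R. He. Computing posterior probabilities of structural features in Bayesian networks. In *Proceedings of UAI*, 2009. arXiv:1205.2612.

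L. G. Valiant. Negation can be exponentially powerful. *Theoretical Computer Science*, 12:303–314, 1980.
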